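# Minimax rate for locally private linear bandits at every privacy level and every approximate rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of $\epsilon$-locally private linear contextual bandits with i.i.d. contexts and polynomially many actions, for every $\epsilon>0$ and every horizon $T$. If the decision sets lie within mean distance $s_r$ of some unknown $r$-dimensional subspace, for each $r$, the rate is
$$\min_{0\le r\le d}\Big\{\sqrt{rT}+r\sqrt{T/\min\{\epsilon,\epsilon^2\}}+s_rT\Big\}.$$
One algorithm attains it without knowing the context distribution, the subspaces or the numbers $s_r$. It needs no eigenvalue condition, satisfies pure local privacy, and sends $O(1+\epsilon)$ bits per user. Taking $r=d$ gives $\tilde O(\sqrt{dT}+d\sqrt{T/\min\{\epsilon,\epsilon^2\}})$. For long horizons this is optimal even with two actions and isotropic features. The non-private rate is therefore attainable exactly when $\epsilon$ is at least of order $d$, up to logarithms.

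## 1 Introduction

In a linear contextual bandit, $T$ users arrive one at a time. User $t$ holds a decision set $D_t\subset\mathbb R^d$, plays some $x_t\in D_t$, and obtains a reward $y_t$ with mean $\langle\theta^\star,x_t\rangle$. The parameter $\theta^\star$ is unknown, and the aim is to minimize
$$\mathrm{Regret}_T=\sum_{t=1}^T\max_{x\in D_t}\langle\theta^\star,x-x_t\rangle .$$
Decision sets and rewards often encode personal records. In the local model they never leave the user. The server publishes a policy and a randomizer, both based on earlier messages. The user follows the policy and returns one randomized message.

**Definition 1.1.** (Local differential privacy) An algorithm is $(\epsilon,\delta)$-LDP if, for every public history, the law $Q$ of the next message satisfies
$$Q(E\mid D,x,y)\le e^\epsilon Q(E\mid D',x',y')+\delta$$
for all events $E$ and all pairs of inputs. It is $\epsilon$-LDP if $\delta=0$.

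Zheng et al. (2020) obtained regret of order $(dT)^{3/4}$ in this model. Han et al. (2021) obtained $\sqrt T$ regret under an eigenvalue condition. Our starting point is the manuscript *Improved rate for Locally Differentially Private Linear Bandits* (Anonymous), whose main bound is
$$\tilde O\big(\min\{\sqrt d\,T^{3/4}/\epsilon,\ \sqrt{dT}/(\epsilon\lambda_{\min})\}\big),\tag{1}$$
where $\mathbb E[x_tx_t^\top]\succeq\lambda_{\min}I$.

Li et al. (2024) reached $\sqrt T$ regret without an eigenvalue condition, at a cost exponential in $d$. Chen & Rakhlin (2025) proved $\tilde O(d^{3/2}\sqrt T/\epsilon)$ with an exponential-time algorithm, together with a lower bound of $\Omega(d\sqrt T/\epsilon)$. Chen et al. (2025) gave an efficient algorithm with regret $\tilde O(d^{5/2}\sqrt T/\epsilon)$.

These results concern $\epsilon=O(1)$, and they pay for the ambient dimension even when the features are nearly low-dimensional. This leaves a question:

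*What is the price of local privacy at each value of $\epsilon$, and which notion of dimension determines it?*

**Contributions.** Write $\kappa=\min\{\epsilon,\epsilon^2\}$.

- We give an $\epsilon$-LDP algorithm with regret $\tilde O(1+\min_r\{\sqrt{rT}+r\sqrt{T/\kappa}+s_rT\})$ (Theorem 3.4). The number $K$ of actions enters only through logarithms. The ambient dimension does not enter, and there is no condition on $T$. For constant $\epsilon$, a round takes time $\tilde O(Kd)$.
- We prove a matching lower bound for every $\epsilon$, every $T$ and every profile $(s_r)$, using polynomially many actions (Theorem 4.1 and Corollary 4.2).
- We show that two isotropic actions already force regret $\Omega(\sqrt{dT}+d\sqrt{T/\kappa})$ at long horizons (Theorem 4.3). Thus good conditioning does not make privacy free.

## 2 Problem Setup

**Assumption:** The sets $D_t$ are i.i.d. copies of a random set $D$ with unknown law, and $D_t$ is independent of the past. Each contains at most $K$ vectors, all of norm at most 1. Also $\|\theta^\star\|\le1$ and $|y_t|\le1$. Given everything up to and including the choice of $x_t$, the mean of $y_t$ is $\langle\theta^\star,x_t\rangle$.

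We measure approximate rank by
$$s_r=\min_{\dim V\le r}\ \mathbb E\max_{x\in D}\operatorname{dist}(x,V),\qquad 0\le r\le d,$$
where $V$ ranges over linear subspaces. Thus $1\ge s_0\ge\dots\ge s_d=0$. For any such sequence, put
$$R(s)=\min_{0\le r\le d}\big\{\sqrt{rT}+r\sqrt{T/\kappa}+s_rT\big\}.$$

The letters $C,c$ denote positive absolute constants that may change between uses. Given a failure probability $\alpha$, let $q$ be the least odd integer above $C_0\log(2KT/\alpha)$. The absolute constant $C_0$ is chosen last and is sufficiently large. The notation $\tilde O$ hides powers of $q$. We write $\|a\|_A^2=a^\top Aa$ and $\|X\|_{L_p}=(\mathbb E|X|^p)^{1/p}$.

## 3 Twin-chain elimination

Ridge regression on a feature $z$ computes $A^{-1}\mathbb E[zy]$, where $A=\Sigma+\lambda I$ and $\Sigma=\mathbb E[zz^\top]$. Privacy noise added to $zy$ is amplified by $A^{-1}$. Whitening $z$ first would help, but privately estimating a $d\times d$ matrix is expensive.

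We instead run two noisy gradient iterations $W,W'\in\mathbb R^{d\times m}$. They share injected Gaussian noise but query different users. As a result, $\mathbb E[WW'^\top]/m$ converges to $A^{-1}$, with no bias from the privacy noise. A user applies $W'^\top$ before privatizing, and the server applies $W$ afterwards. The product $WW'^\top/m$ has rank at most $m$ and need not be close to $A^{-1}$. We show that its time average is accurate enough when applied to the one vector $\Sigma\theta^\star$.

Several ingredients are borrowed:

- The sign randomizer is in the style of Duchi et al. (2018).
- The link between noisy linear iterations and inverse matrices is classical; see Mandt et al. (2017) and Aifer et al. (2024).
- Sketching leverage scores goes back to Spielman & Srivastava (2011). Reweighting to cap them appears in Cohen et al. (2015).
- Pointwise confidence widths and weighted regression were used for LDP bandits by Li et al. (2024) and Chen et al. (2025).
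- Elimination by confidence widths follows Auer (2002) and Chu et al. (2011).

**Randomizers.** Lowering $\epsilon$ strengthens privacy. At the cost of a constant factor in $R(s)$, we may therefore assume that $\epsilon\le\min\{d,T\}$, and that $\epsilon$ is an integer if it exceeds 1. Put $m=\lceil\epsilon\rceil$ and $\gamma=\min\{1,\epsilon\}$, so that $\kappa=m\gamma^2$.

Let $\mathrm{Sign}(p)$ be a fresh $\pm1$ variable with mean $p$. For $u\in\mathbb R^m$, let $\bar u$ be $u$ with its entries clipped to $[-B,B]$.

- $\mathrm{Pair}(z,u)$, for $\|z\|\le1$. The server publishes independent $\xi_1,\dots,\xi_m\sim N(0,I_d)$. The user draws $\beta_i=\mathrm{Sign}(\gamma\|z\|\operatorname{sgn}\langle\xi_i,z\rangle/5)$ and $\zeta_i=\mathrm{Sign}(\bar u_i/(5B))$, and sends only $\beta\zeta^\top$. From this the server computes $\tilde z\tilde u^\top$, where
$$\tilde z=\frac{5\sqrt{\pi/2}}{\gamma m}\sum_{i=1}^m\beta_i\xi_i,\qquad\tilde u=5B\zeta .$$
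- $\mathrm{Vec}(u)$. The user sends $\zeta_i=\mathrm{Sign}(\gamma\bar u_i/(5B))$ for $i\le m$. The server computes $\tilde u=5B\zeta/\gamma$.

A *rule* is a public randomized map from a decision set to an action $x$ in it and a weight $\omega\in[0,1]$. A user following the rule plays $x$, observes $y$, and sets $z=\omega x$. For a level $\ell\ge1$ and a length $n\ge2$, define
$$B=q^2\sqrt\ell,\qquad\eta=q^{-5}\min\{1,\kappa/\ell\},\qquad\lambda=\frac1{\eta n},\qquad\rho_\ell=q^2\sqrt{\lambda\ell}.\tag{2}$$

**Algorithm 1** (Twin chains). The inputs are a rule, $\ell$ and $n$. Start from $W=W'=0\in\mathbb R^{d\times m}$ and $\hat\theta=0$. Perform $n$ iterations of the following steps.

1. A new user runs $\mathrm{Pair}(z,W^\top z)$. Set $W\leftarrow(1-\eta\lambda)W-\eta\tilde z\tilde u^\top$.
2. Draw a $d\times m$ matrix $G$ of independent standard Gaussians. Add $\sqrt\eta\,G$ to both $W$ and $W'$.
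3. Perform step 1 for $W'$, with a new user.
4. Perform step 2 with a new $G$.
5. A new user runs $\mathrm{Vec}(\omega y\,W'^\top z)$. Set $\hat\theta\leftarrow\hat\theta+W\tilde u/(mn)$.

Return $\hat\theta$ and the first column $w$ of $W$.

Algorithm 2 maintains a set $S(D)\subseteq D$ of surviving actions. The sets below are public functions of $D$, which each user evaluates locally. To *idle* is to play any element of $S(D)$ with $\omega=0$.

**Algorithm 2** (Twin-chain elimination). Start from $S(D)=D$. Run the following epoch for $n=2,4,8,\dots$ until the users are exhausted.

1. For each level $\ell\in\{1,2,4,\dots,2^{q-1}\}$:
   - Set $\hat h_0(x)=\|x\|^2/\lambda$ and $U_1(D)=\{x\in S(D):\hat h_0(x)>\ell\}$.
   - For each stage $j=1,\dots,q$:
     - Let $\pi_j$ be the rule that draws $x\in U_j(D)$ with probability proportional to $\hat h_{j-1}(x)$ and sets $\omega^2=\ell/\hat h_{j-1}(x)$. It idles if $U_j(D)$ is empty.
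     - Run Algorithm 1 $q$ times with this rule: draw $i$ uniformly from $\{1,\dots,q\}$, follow $\pi_i$ if $i\le j$, and otherwise idle.
     - Set $\hat h_j(x)=\ell/4+500\operatorname{median}\langle x,w\rangle^2$, with the median taken over these runs.
     - Set $U_{j+1}(D)=\{x\in U_j(D):\hat h_j(x)>\ell\}$.
   - Let $f_\ell(x)$ be the median of $\langle x,\hat\theta\rangle$ over the runs of stage $q$. Call $D$ *covered at level $\ell$* if $U_{q+1}(D)$ is empty.
2. If $D$ is covered at some level, take the least such $\ell$. Delete from $S(D)$ every $x$ with $f_\ell(x)<\max_{x'\in S(D)}f_\ell(x')-2\rho_\ell$.

The server stores $O(q^4+m)$ vectors, and a round takes $O((q^4K+m)d)$ operations. A message has at most $2m-1$ bits.

**Theorem 3.1.** *(Privacy guarantee) Algorithm 2 is $\epsilon$-LDP.*

*Proof.* Each user sends one message. Condition on all public randomness. Between any two inputs, the likelihood ratio of Vec is at most
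$$\Big(\frac{1+\gamma/5}{1-\gamma/5}\Big)^m\le e^{\gamma m}=e^\epsilon .$$
If $m=1$, Pair sends one sign whose mean is at most $\gamma/25$ in absolute value, so the same bound holds. If $m\ge2$, Pair sends a function of $2m$ independent signs, each with likelihood ratio at most $3/2$. Then $(3/2)^{2m}\le e^m=e^\epsilon$. These bounds hold for all inputs, so they survive averaging over the user's randomness. □

For the analysis we use an *ideal run*. Within a level, let $\Sigma_i=\mathbb E_{\pi_i}[zz^\top]$ and
$$A_j=\lambda I+\frac1q\sum_{i\le j}\Sigma_i,\qquad h_j(x)=\|x\|_{A_j^{-1}}^2 .$$
The ideal run makes three corrections.

- It adds $u-\bar u$ to every $\tilde u$, which removes the clipping bias.
- It moves $\hat h_j(x)$ to the nearest point of $[h_j(x),\,10^4h_j(x)+\ell/2]$.
- If $h_q(x)\le\ell$, it moves $f_\ell(x)$ to the nearest point within distance $\rho_\ell$ of $\langle x,\theta^\star\rangle$.

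Appendix A shows that the real and ideal runs agree with probability at least $1-\alpha/2$. The central estimate is the following.

**Lemma 3.2.** *Fix a rule, and put $\Sigma=\mathbb E[zz^\top]$, $A=\Sigma+\lambda I$ and $h(x)=\|x\|^2_{A^{-1}}$. Suppose that $h(z)\le\ell$ almost surely and $2\le n\le2T$. In the ideal run of Algorithm 1, for every fixed $x$ with $\|x\|\le1$:*

*(a) Each entry of each input $u$ to a randomizer lies outside $[-B,B]$ with probability at most $e^{-q}$.*

*(b) With probability at least $3/4$, $\ h(x)\le\ell/4+500\langle x,w\rangle^2\le10^4h(x)+\ell/2$.*

*(c) $\mathbb E\langle x,\hat\theta-\theta^\star\rangle^2\le Cq^2\lambda\,(h(x)+\ell)$.*

The proof is in Appendix B. The next lemma shows that most decision sets are covered at a low level.

**Lemma 3.3.** *In the ideal run, condition on the history at the end of an epoch. For every level $\ell$ and every $r$, a fresh $D$ fails to be covered at level $\ell$ with probability at most*
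$$Cq^2\Big(\frac r\ell+\frac{s_r}{\sqrt{\lambda\ell}}\Big).$$

*Proof.* Let $\Phi_j(D)=\sum_{x\in U_j(D)}\hat h_{j-1}(x)$. Then $\Phi_1\le K/\lambda\le KT\le2^q$. If $D$ is not covered, then $\Phi_{q+1}>1$, so $\Phi_{j+1}>\Phi_j/2$ for some $j\le q$.

For $x\in U_{j+1}$ we have $\hat h_j(x)>\ell$, and hence $\hat h_j(x)\le2\cdot10^4h_j(x)$. So for this $j$,
$$\mathbb E_{\pi_j}[h_j(z)\mid D]=\frac\ell{\Phi_j}\sum_{x\in U_j}h_j(x)\ge\frac{\ell\,\Phi_{j+1}}{2\cdot10^4\,\Phi_j}\ge c\ell.\tag{3}$$

Let $V$ attain $s_r$, and put $\tau=\sqrt{\lambda\ell}$. Let $E$ be the event that all of $D$ lies within distance $\tau$ of $V$. Markov's inequality gives $\Pr(E^c)\le s_r/\tau$.

For any fixed $j$, put $\Gamma=\mathbb E_{\pi_j}[zz^\top1_E]/q$, so that $A_j\succeq\Gamma+\lambda I$. The matrix $\Gamma(\Gamma+\lambda I)^{-1}$ is bounded by both $I$ and $\Gamma/\lambda$. Using the first bound on $V$ and the second on $V^\perp$,
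$$\mathbb E_{\pi_j}[h_j(z)1_E]\le q\operatorname{tr}\big(\Gamma(\Gamma+\lambda I)^{-1}\big)\le qr+\frac{\mathbb E_{\pi_j}[\operatorname{dist}(z,V)^21_E]}\lambda\le qr+\frac{\tau s_r}\lambda .$$
Sum over $j$ and compare with (3). The probability that $E$ holds and $D$ is not covered is at most $Cq(qr/\ell+s_r/\tau)$. Adding $\Pr(E^c)$ completes the proof. □

### 3.1 Regret bound

**Theorem 3.4.** *(Utility guarantee) For all $d,K,T$ and $\epsilon>0$, with probability at least $1-\alpha$, Algorithm 2 satisfies*
$$\mathrm{Regret}_T\le Cq^9\Big(1+\min_{0\le r\le d}\Big\{\sqrt{rT}+r\sqrt{\frac{T}{\min\{\epsilon,\epsilon^2\}}}+s_rT\Big\}\Big).$$

*Proof.* Work in the ideal run, and fix $r\ge1$. Suppose that $D$ is covered at level $\ell$. Then each $x\in S(D)$ has $h_q(x)\le h_j(x)\le\hat h_j(x)\le\ell$ for some $j$. Hence $f_\ell$ is accurate to within $\rho_\ell$ on $S(D)$. Elimination at this level keeps the best action, and every survivor has gap at most $4\rho_\ell$.

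By (2),
$$\rho_\ell=q^{9/2}\max\{\sqrt\ell,\ \ell/\sqrt\kappa\}/\sqrt n .$$
Thus $\rho_{2\ell}\le2\rho_\ell$, and $\rho_\ell\ge1$ at the top level. After the epoch, the largest gap in $S(D)$ is therefore at most
$$4\rho_1+8\sum_\ell\rho_\ell\,1\{D\text{ is not covered at level }\ell\}.$$
We also have $\rho_\ell\min\{1,r/\ell\}\le q^{9/2}(\sqrt r+r/\sqrt\kappa)/\sqrt n$. Apply Lemma 3.3 at each of the $q$ levels. Every round of the next epoch has conditional expected regret at most
$$Cq^{15/2}\,\frac{\sqrt r+r/\sqrt\kappa}{\sqrt n}+Cq^5s_r .$$

A completed epoch uses $3q^3n\le T$ users, and the next uses at most twice as many. The first epoch costs at most $12q^3$. Summing over epochs, the conditional expected regrets total at most
$$Cq^9\big(\sqrt{rT}+r\sqrt{T/\kappa}+s_rT\big).$$
They also total at most $2s_0T$, which handles $r=0$.

Lemma D.2 converts this into a bound on the regret that fails with probability at most $\alpha/2$. Lemma A.1 transfers the bound to the real run. □

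**Corollary 3.5.** *With probability at least $1-\alpha$, the regret of Algorithm 2 is $\tilde O(\sqrt{dT}+d\sqrt{T/\kappa})$. If $s_r\le r^{-p}$ for some $p>0$ and all $r\ge1$, then in every dimension it is also*
$$\tilde O\big(T^{(p+1)/(2p+1)}+T(\kappa T)^{-p/(2p+2)}\big).$$

*Proof.* For the first bound take $r=d$. The second is trivial if $\kappa T<1$. Otherwise take $r=\lceil\min\{d,\,T^{1/(2p+1)},\,(\kappa T)^{1/(2p+2)}\}\rceil$. □

### 3.2 Comparisons with previous results

The comparisons below are for i.i.d. contexts and polynomially many actions, and they omit logarithms.

| Source | Regret | Remarks |
|---|---|---|
| Anonymous | (1) | $\delta>0$ |
| Chen et al. (2025) | $d^{5/2}\sqrt T/\epsilon$ | $\epsilon\le1$, $\delta>0$ |
| Chen & Rakhlin (2025) | $d^{3/2}\sqrt T/\epsilon$ | $\epsilon=O(1)$, exponential time |
| Theorem 3.4 | $\min_r\{\sqrt{rT}+r\sqrt{T/\kappa}+s_rT\}$ | every $\epsilon$, $\delta=0$ |

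For $\epsilon\le1$, our bound is at most $\min\{T,d\sqrt T/\epsilon\}\le\sqrt d\,T^{3/4}/\sqrt\epsilon$. Since $\lambda_{\min}\le1/d$, it is also smaller than the second term of (1) by a factor of at least $\sqrt d$. For $1\le\epsilon\le d$, it gains a factor $\sqrt{d\epsilon}$ over running the algorithm of Chen & Rakhlin at constant privacy. It improves further whenever the features are nearly low-dimensional. Their result, unlike ours, allows adversarial contexts and has no dependence on $K$.

Pavlovic et al. (2025) obtain LDP bounds in terms of a kernel's effective dimension, for a learner that can sample from the context distribution. Our learner sees only private messages. Chen et al. (2025) also prove a dimension-free $T^{5/6}\epsilon^{-1/3}$ bound for a fixed number of actions, which can be smaller than ours at short horizons.

Richard (2026) treats every $\epsilon$ for tabular contextual bandits. There privacy becomes free once $\epsilon$ is logarithmic in the number of contexts. For general linear features we find the threshold $\epsilon\approx d$, as in private mean estimation (Duchi & Rogers, 2019).

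## 4 Lower bounds

The first construction hides the direction of $\theta^\star$ among many random actions. The gap of the best action can then be of constant order, while the decision sets reveal almost nothing through private messages. The proofs of both theorems below are in Appendix C.

**Theorem 4.1.** *Let $d,T\ge1$, $\epsilon>0$, $\sigma\in(0,1]$ and $K\ge CT(d+\epsilon)$. For every $\epsilon$-LDP algorithm there is an instance, with all actions of norm $\sigma$, on which*
$$\mathbb E\,\mathrm{Regret}_T\ge c\min\Big\{\sigma T,\ \sqrt{dT}+d\sqrt{T/(\kappa\log K)}\Big\}.$$

**Corollary 4.2.** *(Minimax rate) Let $1\ge\sigma_0\ge\dots\ge\sigma_d=0$ and $K\ge CT(T+\epsilon)$. Let $\mathfrak R$ be the minimax expected regret of $\epsilon$-LDP algorithms over instances with $s_r\le\sigma_r$ for all $r$. Then*
$$\frac{c\,R(\sigma)}{\sqrt{\log K}}\le\mathfrak R\le C\log^9(KT)\,\big(1+R(\sigma)\big).$$

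*Proof.* The upper bound is Theorem 3.4 with $\alpha=1/T$.

For the lower bound, let $\psi_r=\sqrt{rT}+r\sqrt{T/\kappa}$. Let $r$ be the least index with $\psi_r\ge\sigma_rT$, so that $r\le\min\{d,T\}$. If $r=0$, then $R(\sigma)=0$. Otherwise the indices $r$ and $r-1$ give
$$R(\sigma)\le2\min\{\psi_r,\sigma_{r-1}T\}.$$
Apply Theorem 4.1 in an $r$-dimensional subspace, with actions of norm $\sigma_{r-1}$. This instance has $s_j\le\sigma_{r-1}\le\sigma_j$ for $j<r$, and $s_j=0$ for $j\ge r$. □

**Theorem 4.3.** *Let $T\ge d^2(1+d/\kappa)$. There is a distribution of two-element decision sets under which every policy has $\mathbb E[x_tx_t^\top]=I/d$, and under which every $\epsilon$-LDP algorithm has*
$$\mathbb E\,\mathrm{Regret}_T\ge c\big(\sqrt{dT}+d\sqrt{T/\kappa}\big)$$
*for some $\theta^\star$.*

**Remark 4.4.** Both theorems extend to $(\epsilon,\delta)$-LDP with $\delta\le1/(16T)$; see Appendix C. In particular, the factor $1/\epsilon$ in (1) cannot hold for large $\epsilon$. For $1\le\epsilon\le d$ and $T\approx d^2/\epsilon$, its first term is $T\epsilon^{-3/4}$, whereas Theorem 4.1 gives $\tilde\Omega(T)$.

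## 5 Conclusions

With polynomially many actions, the minimax regret under local privacy is $R(s)$ up to logarithms. This holds at every privacy level, and the learner needs no knowledge of the feature geometry.

The result has limitations. The factor $q^9$ is large and we have not optimized it. Because $q$ contains $\log K$, Theorem 3.4 does not improve on earlier work for exponentially large or infinite decision sets. The exact dependence on $K$ at short horizons, between two actions and polynomially many, also remains open.

## References

M. Aifer et al. Thermodynamic linear algebra. *npj Unconventional Computing*, 2024.

Anonymous. Improved rate for locally differentially private linear bandits. Manuscript under double-blind review.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. *IEEE JSAIT*, 2020.

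M. Bun, J. Nelson, and U. Stemmer. Heavy hitters and the structure of local privacy. *PODS*, 2018.

F. Chen, J. Li, A. Rakhlin, and D. Simchi-Levi. Beyond covariance matrix: The statistical complexity of private linear regression. arXiv:2502.13115, 2025.

F. Chen and A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

Y. Han, Z. Liang, Y. Wang, and J. Zhang. Generalized linear bandits with local differential privacy. *NeurIPS*, 2021.

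P. Hitczenko. Best constants in martingale version of Rosenthal's inequality. *Annals of Probability*, 1990.

J. Li, D. Simchi-Levi, and Y. Wang. On the optimal regret of locally private linear contextual bandit. arXiv:2404.09413, 2024.

S. Mandt, M. Hoffman, and D. Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 2017.

N. Pavlovic, S. Salgia, and Q. Zhao. Differential privacy in kernelized contextual bandits via random projections. arXiv:2507.13639, 2025.

H. Richard. Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026, 2026.

D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 2011.

K. Zheng, T. Cai, W. Huang, Z. Li, and L. Wang. Locally differentially private (contextual) bandits learning. *NeurIPS*, 2020.

## A Good event

Let $\mathcal E$ be the event that, in the ideal run, no entry is clipped and no function $\hat h_j$ or $f_\ell$ needs correction at an action of a later user. On $\mathcal E$, the real and ideal runs driven by the same randomness make the same plays and send the same messages. This follows by induction over users.

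**Lemma A.1.** $\Pr(\mathcal E)\ge1-\alpha/2$.

*Proof.* Condition on the history before stage $j$ of some level. The rule of this stage is then fixed, and its matrix $A$ is $A_j$. If $z$ comes from $\pi_i$ with $i\le j$, then
$$h_j(z)\le\omega^2h_{i-1}(x)\le\omega^2\hat h_{i-1}(x)\le\ell .$$
So Lemma 3.2 applies to each of the $q$ runs, conditionally on the earlier ones.

Fix $x$. Each run satisfies the inequalities in (b) with conditional probability at least $3/4$. If $j=q$ and $h_q(x)\le\ell$, then (c) and Markov's inequality give $|\langle x,\hat\theta-\theta^\star\rangle|\le\rho_\ell$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, each median needs correction at $x$ with probability at most $e^{-q/8}$.

At most $T$ such functions are built, and each is independent of the later decision sets. At most $mT\le T^2$ entries are passed to randomizers. By (a) and a union bound,
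$$\Pr(\mathcal E^c)\le KT^2e^{-q/8}+T^2e^{-q}\le\alpha/2.\qquad\square$$

## B Proofs of Section 3

This appendix proves Lemma 3.2, whose hypotheses we assume throughout.

### B.1 Preliminaries

Given the inputs of a randomizer in the ideal run, the variables $\tilde z,\tilde u_1,\dots,\tilde u_m$ are independent, with means $z,u_1,\dots,u_m$. For $\tilde z$ this uses $\|z\|\,\mathbb E[\xi\operatorname{sgn}\langle\xi,z\rangle]=\sqrt{2/\pi}\,z$. Since $|\langle a,\beta_i\xi_i\rangle|=|\langle a,\xi_i\rangle|$, we also have
$$\mathbb E\langle a,\tilde z\rangle^2\le\langle a,z\rangle^2+40\|a\|^2/\kappa,\qquad\|\langle a,\tilde z\rangle\|_{L_q}\le C\sqrt q\,\|a\|/\gamma.\tag{4}$$
For Pair, $\operatorname{Var}\tilde u_i\le25B^2$ and $|\tilde u_i|\le|u_i|+5B$. For Vec, $\operatorname{Var}\tilde u_i\le25B^2/\gamma^2$.

The parameters (2) satisfy
$$\eta B^2=\min\{\ell,\kappa\}/q,\qquad\eta/\gamma^2\le\eta(1+\ell/\kappa)\le2q^{-5}.\tag{5}$$

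Let $M=I-\eta A$. It commutes with $\Sigma$ and $A$, and $0\preceq M\preceq(1-1/n)I$. Moreover,
$$\eta\sum_{k\ge0}M^{2k}\preceq\eta\sum_{k\ge0}M^k=A^{-1},\qquad\eta\sum_{k=0}^n\|M^k\Sigma\|_{\rm op}\le q,\qquad\operatorname{tr}(\Sigma A^{-1})\le\ell.\tag{6}$$
The middle bound uses $t(1-t)^k\le1/(k+1)$ on $[0,1]$. The last holds because the trace equals $\mathbb E\,h(z)$.

Define the norm
$$\nu(a)^2=\|a\|_{A^{-1}}^2+\ell\|a\|^2 .$$
Then $\nu(Ma)\le\nu(a)$, and $\nu(z)^2\le2\ell$ almost surely. A *move* is one execution of one of steps 1–4 of Algorithm 1.

### B.2 Single columns

Let $w$ be a column of $W$ or $W'$. A gradient step on its chain has the form
$$w\leftarrow Mw-\eta(\tilde z\tilde u_i-\Sigma w),$$
where the last term has conditional mean zero. Unrolling the recursion gives $w=w^G+w^N$. Here $w^G$ collects the injected Gaussians and $w^N$ collects the centered gradient terms.

Each power of $M$ multiplies at most two injections. So $w^G$ is a centered Gaussian with covariance at most $2A^{-1}$.

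**Lemma B.1.** *After every move, for every fixed $a$,*
$$\mathbb E\langle a,w^N\rangle^2\le C\nu(a)^2/q,\qquad\mathbb E\langle a,w\rangle^2\le C\nu(a)^2,\qquad\|\langle a,w\rangle\|_{L_q}\le q^{3/2}\nu(a).$$

*Proof.* We induct on the moves, using the third inequality. At earlier times it gives
$$\|\langle z,w\rangle\|_{L_q}\le q^{3/2}\sqrt{2\ell}\le B/e\quad\text{for every fixed }z\text{ with }\nu(z)^2\le2\ell.\tag{7}$$

Write $\langle a,w^N\rangle=\sum_kX_k$, where
$$X_k=-\eta\langle M^ka,\ \tilde z\tilde u_i-\Sigma w_{(k)}\rangle .$$
This term comes from the gradient step that is followed by $k$ more gradient steps on the same chain, and $w_{(k)}$ is the column just before it. In time order, the $X_k$ are martingale differences. By (4), the conditional variance $v_k$ of $X_k$ satisfies
$$v_k\le\eta^2\,\mathbb E_z\Big[\big(\langle M^ka,z\rangle^2+40\|M^ka\|^2/\kappa\big)\big(\langle z,w_{(k)}\rangle^2+25B^2\big)\Big].$$
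Minkowski's inequality and (5)–(7) give
$$\Big\|\sum_kv_k\Big\|_{L_{q/2}}\le C\eta^2B^2\sum_k\Big(\|M^ka\|_\Sigma^2+\frac{\|M^ka\|^2}\kappa\Big)\le C\eta B^2\Big(\|a\|^2+\frac{\|a\|^2_{A^{-1}}}\kappa\Big)\le\frac{C\nu(a)^2}q .$$
This proves the first inequality. The second follows by adding the Gaussian part.

By (4), (5) and (7), $\|X_k\|_{L_q}\le C\sqrt q\,\eta B\|a\|/\gamma\le C\nu(a)$. Since $n\le e^q$, also $\|\max_k|X_k|\|_{L_q}\le C\nu(a)$. Theorem D.1 now gives $\|\langle a,w^N\rangle\|_{L_q}\le Cq\,\nu(a)$. The Gaussian part adds at most $C\sqrt q\,\nu(a)$. For large $C_0$ the total is at most $q^{3/2}\nu(a)$, which closes the induction. □

*Proof of Lemma 3.2(a).* A new user's $z$ is independent of the current columns, and $|\omega y|\le1$. Apply (7) and Markov's inequality for the $q$th moment. □

*Proof of Lemma 3.2(b).* For the returned column, the covariance of $w^G$ is
$$2\eta\sum_{k<n}M^{2k}=2(I-M^{2n})A^{-1}(2I-\eta A)^{-1},$$
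which lies between $A^{-1}/2$ and $2A^{-1}$. A standard Gaussian has absolute value in $[0.1,2]$ with probability at least $0.87$. With that probability,
$$h(x)/200\le\langle x,w^G\rangle^2\le8h(x).$$
By Lemma B.1, with probability at least $0.9$ we have $\langle x,w^N\rangle^2\le C(h(x)+\ell)/q$. Both events hold with probability at least $3/4$. Since $s^2/2-t^2\le(s+t)^2\le2s^2+2t^2$, they imply
$$\tfrac54h(x)-\tfrac14(h(x)+\ell)\le500\langle x,w\rangle^2\le8000\,h(x)+\tfrac14(h(x)+\ell).$$
Adding $\ell/4$ proves (b). □

### B.3 The product of the chains

Let $P=WW'^\top/m$. Each move adds a term $N$ of conditional mean zero, written here in terms of the matrices before the move:
$$\begin{aligned}
&\text{step 1:}&&P\leftarrow MP+N,&&N=-\tfrac\eta m(\tilde z\tilde u^\top-\Sigma W)W'^\top;\\
&\text{step 3:}&&P\leftarrow PM+N,&&N=-\tfrac\eta mW(\tilde z\tilde u^\top-\Sigma W')^\top;\\
&\text{steps 2, 4:}&&P\leftarrow P+\eta I+N,\quad&&N=\tfrac{\sqrt\eta}m(GW'^\top+WG^\top)+\eta\big(\tfrac1mGG^\top-I\big).
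\end{aligned}$$
Consequently, at any time,
$$P=\mathbb EP+\sum_{\text{past moves}}M^iNM^j,\tag{8}$$
where $i$ and $j$ count the later gradient steps on $W$ and on $W'$. Each value of $i$, and each value of $j$, occurs for at most four moves.

Exactly one gradient step separates consecutive injections. Hence $\mathbb EP$ is a partial sum of $\eta\sum_kM^k$. In particular, at the end of iteration $t$,
$$\mathbb EP_t=A^{-1}(I-M^{2t}).\tag{9}$$

Put $H=2(1+B^2/m)$. By (5) and $\kappa=m\gamma^2$,
$$\eta H/\gamma^2\le1.\tag{10}$$

**Lemma B.2.** *For all fixed $a,b$ and every move,*
$$\mathbb E\|Pb\|_\Sigma^2\le H\nu(b)^2,\qquad\mathbb E\|P^\top b\|_\Sigma^2\le H\nu(b)^2,\tag{11}$$
$$\mathbb E(a^\top Nb)^2\le C\eta\big(\|a\|^2\nu(b)^2+\nu(a)^2\|b\|^2\big).\tag{12}$$

*Proof.* We prove the first bound in (11) by induction on the moves. The second follows in the same way, with the chains exchanged.

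The terms of (8) are orthogonal in $L_2$, and $\|(\mathbb EP)b\|_\Sigma^2\le\|b\|_{A^{-1}}^2$. Writing $F_i=\Sigma^{1/2}M^i$, we obtain
$$\mathbb E\|Pb\|_\Sigma^2\le\nu(b)^2+\sum_{\text{past moves}}\mathbb E\|F_iNM^jb\|^2.\tag{13}$$
By (6), $\eta\sum_{i\le n}\|F_i\|_{\rm op}^2\le q$ and $\eta\sum_i\|F_i\|_{\rm F}^2\le\ell$. Below, $F$ is a deterministic matrix with $d$ columns.

*Moves of step 1.* Given $z$ and the past, $\tilde u^\top W'^\top b/m$ has mean $z^\top Pb$ and variance at most $25B^2\|W'^\top b\|^2/m^2$. It is conditionally independent of $\tilde z$. Also $\mathbb E[\|F\tilde z\|^2\mid z]\le\|F\|_{\rm op}^2+40\|F\|_{\rm F}^2/\kappa$. Centering only lowers a second moment. The induction hypothesis and Lemma B.1 therefore give
$$\mathbb E\|FNb\|^2\le C\eta^2H\big(\|F\|_{\rm op}^2+\|F\|_{\rm F}^2/\kappa\big)\nu(b)^2.\tag{14}$$
These moves contribute at most $C\eta H(q+\ell/\kappa)\nu(b)^2\le Cq^{-4}H\nu(b)^2$ to (13).

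*Moves of step 3.* Condition on the new user's $z$, which is independent of the past. Lemma B.1 gives $\mathbb E\|w\|_\Sigma^2\le C\ell$ for each column $w$. Together with the induction hypothesis, this yields
$$\mathbb E\big[\|F_iW\tilde u/m\|^2\mid z\big]\le\mathbb E\big[\|Pz\|_\Sigma^2\mid z\big]+\frac{25B^2}{m^2}\mathbb E\|\Sigma^{1/2}W\|_{\rm F}^2\le CH\ell .$$
Given $z$, the vector $\tilde z$ is independent of $(W,\tilde u)$. So by (4),
$$\mathbb E\|F_iNM^jb\|^2\le C\eta^2H\ell\big(\|M^jb\|_\Sigma^2+\|M^jb\|^2/\kappa\big).$$
These moves contribute at most $C\eta H\big(\ell\|b\|^2+(\ell/\kappa)\|b\|_{A^{-1}}^2\big)\le Cq^{-4}H\nu(b)^2$.

*Moves of steps 2 and 4.* We have $\mathbb E\|F(GG^\top/m-I)b\|^2\le2\|F\|_{\rm F}^2\|b\|^2/m$. Computing the two linear Gaussian terms and using Lemma B.1 gives
$$\mathbb E\|FNb\|^2\le\frac{C\eta}m\Big(\|F\|_{\rm F}^2\,\nu(b)^2+\frac{\mathbb E\|FW\|_{\rm F}^2}m\|b\|^2\Big).\tag{15}$$
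These moves contribute at most $C(\ell/m)\nu(b)^2\le Cq^{-4}H\nu(b)^2$.

Thus (13) is at most $(1+Cq^{-4}H)\nu(b)^2\le H\nu(b)^2$, because $H\ge2$ and $q$ is large. This proves (11).

For (12), take $F=a^\top$. For step 1, use (14), (10) and $1+1/\kappa\le2/\gamma^2$. Step 3 is the transposed case and uses the second bound in (11). For the injections, use (15) and Lemma B.1. □

*Proof of Lemma 3.2(c).* In step 5 of iteration $t$, the conditional mean of $\tilde u_t$ is $W_t'^\top\Sigma\theta^\star$. Hence $\langle x,\hat\theta-\theta^\star\rangle=Z_1+Z_2+Z_3$, where
$$\begin{aligned}
Z_1&=\frac1{mn}\sum_tx^\top W_t\big(\tilde u_t-W_t'^\top\Sigma\theta^\star\big),\\
Z_2&=\frac1n\sum_tx^\top(P_t-\mathbb EP_t)\Sigma\theta^\star,\\
Z_3&=x^\top\Big(\frac1n\sum_t(\mathbb EP_t)\Sigma-I\Big)\theta^\star .
\end{aligned}$$

*Bounding $Z_1$.* Its summands are martingale differences. By (10), (11) and Lemma B.1,
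$$\mathbb E\big(x^\top W_t\tilde u_t/m\big)^2\le\mathbb E\|P_t^\top x\|_\Sigma^2+\frac{25B^2}{\gamma^2m^2}\mathbb E\|W_t^\top x\|^2\le\frac{C\nu(x)^2}\eta .$$
Therefore $\mathbb EZ_1^2\le C\lambda\nu(x)^2$.

*Bounding $Z_2$.* Substitute (8) and group the terms by move. This writes $nZ_2$ as a sum of $4n$ martingale differences. Each has the form
$$Y=\sum_k(M^kx)^\top N\,M^{k'}\Sigma\theta^\star,$$
where $k$ runs over an initial segment of $\{0,\dots,n-1\}$ and $k'\in\{k,k+1\}$. Apply (12), together with $\nu(b)\le\|b\|_{A^{-1}}+\sqrt\ell\|b\|$ and $\sqrt\ell\|x\|\le\nu(x)$:
$$\|Y\|_{L_2}\le C\sqrt\eta\sum_{k<n}\Big(\|M^kx\|\,\|M^k\Sigma\theta^\star\|_{A^{-1}}+\nu(x)\|M^k\Sigma\theta^\star\|\Big).$$
By Cauchy–Schwarz and (6), the first terms sum to at most
$$\eta^{-1}\|x\|_{A^{-1}}\|A^{-1}\Sigma\theta^\star\|\le\nu(x)/\eta .$$
By (6), the second terms sum to at most $q\nu(x)/\eta$. So $\mathbb EY^2\le Cq^2\nu(x)^2/\eta$, and $\mathbb EZ_2^2\le Cq^2\lambda\nu(x)^2$.

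*Bounding $Z_3$.* By (9),
$$I-\frac1n\sum_t(\mathbb EP_t)\Sigma=\lambda A^{-1}+\frac1n\sum_tM^{2t}A^{-1}\Sigma .$$
This matrix commutes with $A$. By (6) and $\lambda=1/(\eta n)$, it lies between $0$ and $2\lambda A^{-1}$. Hence
$$|Z_3|\le2\lambda\|x\|_{A^{-1}}\|\theta^\star\|_{A^{-1}}\le2\sqrt\lambda\,\nu(x).$$

Since $\nu(x)^2\le h(x)+\ell$, the three bounds prove (c). □

## C Proofs of Section 4

Let $\mathcal H=\{\pm d^{-1/2}\}^d$. We bound the regret averaged over a prior, so we may fix the server's randomness. The first lemma is an information bound of the kind used by Duchi & Rogers (2019) and Barnes et al. (2020), here allowing the user to choose the action.

**Lemma C.1.** *Let $D$ be a list of $K\ge2$ vectors, each marginally uniform on $\mathcal H$. Let $x\in D$ be chosen by any policy, and let $y$ be an independent fair sign. If $o$ is an $\epsilon$-LDP message computed from $(D,x,y)$, then $g(o)=\mathbb E[yx\mid o]$ satisfies*
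$$\|g(o)\|^2\le\mu:=\min\{1,\ 16\kappa\log(2K)/d\}.$$

*Proof.* The bound $\|g\|\le1$ is immediate. Given $o$, the law of $(D,x,y)$ has a density $f\in[e^{-\epsilon},e^\epsilon]$ with respect to its unconditional law.

Fix a unit vector $a$, and let $Z=\max_{x'\in D}|\langle a,x'\rangle|$. Each $\sqrt d\langle a,x'\rangle$ is 1-subgaussian, so $\mathbb Ee^{dZ^2/4}\le2K$. Jensen's inequality gives
$$\mathbb EZ^2\le4\log(2K)/d,\qquad\mathbb E[fZ^2]\le4(\epsilon+\log(2K))/d .$$
If $\epsilon\ge1$, use $\langle a,g\rangle^2\le\mathbb E[fZ^2]$. If $\epsilon<1$, use
$$|\langle a,g\rangle|=|\mathbb E[(f-1)y\langle a,x\rangle]|\le2\epsilon\,\mathbb EZ .$$
In both cases, take the supremum over $a$. □

*Proof of Theorem 4.1.* Let $\Delta=\min\{\sigma/2,\ c_1\sqrt{d/(\mu T)}\}$ for a small absolute constant $c_1$. Draw $v$ uniformly from $\mathcal H$, and set $\theta^\star=\Delta v/\sigma$.

In each round, draw $X_1,\dots,X_K$ independently and uniformly from $\mathcal H$. With probability $1/2$, overwrite a uniformly chosen entry with $v$. The actions are $\sigma X_1,\dots,\sigma X_K$. Playing $\sigma x$ gives a random sign with mean $\Delta\langle v,x\rangle$. In the *null* environment nothing is overwritten and the rewards are fair signs.

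*One round.* Fix a history, and let $Y=(o,x,y)$. Let $p$ be the null law of $Y$. Let $p'_v$ be its law with overwriting but with fair rewards. Then
$$p'_v=\tfrac12p+\frac1{2K}\sum_{a=1}^Kp(\cdot\mid X_a=v).$$
By convexity of KL divergence and independence of the $X_a$ under the null,
$$\mathbb E_v\mathrm{KL}(p'_v\|p)\le\frac1{2K}\sum_aI(X_a;Y)\le\frac{I(X_1,\dots,X_K;Y)}{2K}\le\frac{d+\epsilon}{2K}.$$
The last step holds because $(x,y)$ carries at most $d\log2$ nats about the list, and $o$ carries at most $\epsilon$ more.

The true law of $Y$ is $p_v=(1+\Delta y\langle v,x\rangle)p'_v$. Put $p''_v=(1+\Delta y\langle v,x\rangle)p$. Write $\mathrm{Hel}^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, which is at most $\mathrm{KL}(p\|p')$. Then
$$\mathrm{Hel}^2(p_v,p''_v)\le\tfrac32\mathrm{Hel}^2(p'_v,p).$$

Use bars for the marginal laws of $o$. We have $\bar p''_v=(1+\Delta\langle v,g\rangle)\bar p$. By Lemma C.1,
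$$\mathbb E_v\mathrm{Hel}^2(\bar p''_v,\bar p)\le\Delta^2\,\mathbb E\langle v,g\rangle^2\le\Delta^2\mu/d .$$
Data processing and the triangle inequality now give
$$\mathbb E_v\mathrm{Hel}^2(\bar p_v,\bar p)\le2\Big(\frac{d+\epsilon}K+\frac{\Delta^2\mu}d\Big).$$
Also $\bar p_v\ge\bar p/4$, and $L-1-\log L\le5(\sqrt L-1)^2$ for $L\ge1/4$. Thus $\mathrm{KL}(\bar p\|\bar p_v)\le5\,\mathrm{Hel}^2(\bar p_v,\bar p)$.

*All rounds.* Let $\mathbb P$ and $\mathbb P_v$ be the null and true laws of the transcript. Under $\mathbb P$ the history does not depend on $v$. The chain rule therefore gives
$$\mathbb E_v\mathrm{KL}(\mathbb P\|\mathbb P_v)\le10T\Big(\frac{d+\epsilon}K+\frac{\Delta^2\mu}d\Big).$$
By Pinsker's inequality, $\mathbb E_v\mathrm{TV}(\mathbb P,\mathbb P_v)\le1/16$ when $c_1$ is small and the constant in the condition on $K$ is large.

*Regret.* Consider a policy chosen independently of $v$. Given the list, $v$ is equally likely to be an independent uniform vector or a uniformly chosen entry. Hence
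$$\mathbb E\langle v,x\rangle\le\tfrac12\,\mathbb E\Big\|\frac1K\sum_aX_a\Big\|\le\frac1{2\sqrt K}\le\frac18 .$$
Replacing the null history by the true one adds at most twice the average total variation. So $\mathbb E\langle v,x\rangle\le1/4$ in every round. On the other hand, $\mathbb E\max_a\langle v,X_a\rangle\ge1/2$. The average regret is at least $\Delta T/4$, which is the claimed bound. □

*Proof of Theorem 4.3.* We use Assouad's method. Let $D=\{X,-X\}$ with $X$ uniform on $\mathcal H$. Then $\mathbb E[x_tx_t^\top]=I/d$ for every policy.

Draw $v$ uniformly from $\{\pm1\}^d$, and set $\theta^\star=\Delta v$. Here $\Delta=c_1\sqrt{d/(\mu T)}$, with $c_1=1/50$ and $\mu$ as in Lemma C.1 for $K=2$. The condition on $T$ ensures $\|\theta^\star\|\le1/2$. Rewards are random signs with the prescribed means.

Given a history, the message has law $\bar p_v=(1+\Delta\langle v,g\rangle)\bar p\ge\bar p/2$, where $\bar p$ is its law under fair rewards. Let $v^i$ be $v$ with coordinate $i$ flipped. Bounding KL divergence by $\chi^2$ divergence gives
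$$\sum_i\mathrm{KL}(\bar p_v\|\bar p_{v^i})\le8\Delta^2\,\mathbb E\|g\|^2\le8\Delta^2\mu .$$
The chain rule yields $\sum_i\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^i})\le8c_1^2d$. By Pinsker's inequality and Cauchy–Schwarz, $\sum_i\mathrm{TV}(\mathbb P_v,\mathbb P_{v^i})\le2c_1d$.

Let $\bar v$ be the posterior mean of $v$ before round $t$. By convexity of total variation,
$$\mathbb E\bar v_i^2\le\mathbb E|\bar v_i|\le\mathbb E_v\mathrm{TV}(\mathbb P_v,\mathbb P_{v^i}).$$
So $\mathbb E\|\bar v\|^2\le2c_1d$, and
$$\mathbb E\langle v,x_t\rangle\le\mathbb E|\langle\bar v,X\rangle|\le\sqrt{2c_1}=1/5 .$$
Khintchine's inequality gives $\mathbb E|\langle v,X\rangle|\ge1/\sqrt2$. The average regret is therefore at least $\Delta T/2$. □

*Proof of Remark 4.4.* We use a standard reduction to pure privacy; compare Bun et al. (2018). Given an $(\epsilon,\delta)$-LDP randomizer, fix one input, with output density $p_0$. Clamp the output density of every other input to $[e^{-\epsilon}p_0,e^\epsilon p_0]$. This removes mass at most $\delta$ and adds mass at most $\delta$.

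Restore total mass one by only raising, or only lowering, the density within these bounds. This is possible because $p_0$ has mass one. The new randomizer is $2\epsilon$-LDP, and it is within total variation $\delta$ of the old one at every input.

Doing this in every round changes the transcript law by at most $T\delta\le1/16$ in total variation. In both constructions, the conditional expected regret of a round lies in $[0,2\Delta]$. The expected regret thus changes by at most $\Delta T/8$. Replacing $\epsilon$ by $2\epsilon$ affects only constants. □

## D Technical results

**Theorem D.1.** *(Burkholder–Rosenthal inequality; Hitczenko, 1990) Let $X_1,\dots,X_n$ be martingale differences with conditional variances $v_1,\dots,v_n$. For $p\ge2$,*
$$\Big\|\sum_kX_k\Big\|_{L_p}\le Cp\Big(\Big\|\sum_kv_k\Big\|_{L_{p/2}}^{1/2}+\big\|\max_k|X_k|\big\|_{L_p}\Big).$$

**Lemma D.2.** *Let $Y_1,\dots,Y_T\in[0,2]$ be adapted, with conditional means $\mu_t$. With probability at least $1-\alpha/2$,*
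$$\sum_tY_t\le2\sum_t\mu_t+2\log(2/\alpha).$$

*Proof.* On $[0,2]$ we have $e^{y/2}\le1+y$. Hence $\exp\big(\sum_{s\le t}(Y_s/2-\mu_s)\big)$ is a supermartingale. Apply Markov's inequality at time $T$. □
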